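# Error Bounds and Stopping Criteria for Convex Programs with a Gaussian-Perturbed Constraint Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Karush–Kuhn–Tucker error and the smoothed duality gap bound the optimality gap of $\min\{f(x):Ax=b\}$ through a regularity constant that is usually unknown and may be zero. We show that noise in the matrix alone supplies this constant. Let $f$ be any proper closed convex function, $b\neq0$ any fixed vector, and $A$ any $m\times n$ matrix plus independent Gaussian entries of standard deviation $\sigma$. Outside an event of probability $\delta$, a saddle point whose primal and dual norms have prescribed non-zero magnitudes is unique and satisfies a relative error bound with a constant of order $\sigma\delta/(\omega^3\sqrt{n+\log(2/\delta)})$. Here $\omega$ is a computable ratio comparing the sizes of $A$, $x^\star$ and $b$. For $\delta$ not exponentially small, the order $\sigma\delta/\sqrt n$ cannot be improved, even when $\omega$ is bounded. We deduce a stopping criterion that needs $\sigma$ but no regularity constant, and an explicit linear rate for restarted PDHG tuned to these magnitudes. Counter-examples show that regularity can fail with positive probability if $b$ or the multiplier is zero.

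**Keywords** Convex optimization · Stopping criteria · Smoothed duality gap · Metric sub-regularity · Smoothed analysis

**Mathematics Subject Classification** 90C25 · 90C31 · 65K05 · 60B20

## 1 Introduction

What does a small residual prove? An iterative method is stopped when some computable quantity falls below a tolerance, and the user reads this as closeness to a solution. The conversion rate between the two is a regularity constant, which is rarely known. In this paper we ask whether it can be known in advance when the constraint matrix is noisy.

We consider the problem
$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad Ax=b,\tag{P}$$
where $f$ is proper, lower semi-continuous and convex, together with its saddle point form
$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}\ \mathcal L(x,y):=f(x)+\langle Ax-b,y\rangle.\tag{SPP}$$

Walwil and Fercoq [23] bound the optimality gap of (P) by the Karush–Kuhn–Tucker (KKT) error under *metric sub-regularity* (MSR), and by the smoothed duality gap under a *quadratic error bound* (QEB). They compute the two constants for least-squares problems. Once sign constraints are added, the computation becomes too involved and they set both to $10^{-8}$. For a general $f$, no positive constant need exist.

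In several of their experiments, however, $A$ is Gaussian. We show that such noise bounds both constants from below, provided $b$ and the multiplier are non-zero. The objective is arbitrary and is not perturbed, so the setting includes:

- minimization of any norm, such as the $\ell_1$, group or nuclear norm;
- least-squares with additional convex constraints;
- linear programs over any closed convex cone, with a fixed cost.

Several lines of work address the regularity of (SPP). The first is structural. Fercoq [14] proves QEB for linear programs in terms of a Hoffman constant. Ding, Lu and Yang [9] derive MSR from strict complementarity and a facial condition, without an a priori size for the constant. Aybat and Wang [5] pass from MSR to QEB for the self-centered smoothed gap.

The second line adds a generic linear term to the objective. Minimizers are then nondegenerate [10]. If $b$ is generic too, MSR follows from the almost everywhere differentiability of monotone operators [18]. This argument does not transfer to perturbations of $A$, and Counter-example 2 shows that the unrestricted analogue is false.

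The third line, which is the closest to ours, takes the matrix at random. Sankar, Spielman and Teng [20] prove that a Gaussian-perturbed square matrix has smallest singular value at least $c\sigma\delta/\sqrt n$ with probability $1-\delta$. Spielman and Teng [21] study the termination of algorithms on perturbed linear programs. Anagnostides and Sandholm [4] obtain a polynomial error bound for matrix games with a perturbed payoff. Xiong [24] bounds the complexity of the restarted primal-dual hybrid gradient method (PDHG) on random linear programs with a planted solution. These three analyses use the optimal basis or support, and hence polyhedrality. The results of [3, 11] allow general cones, but they concern the distance to infeasibility, which does not control the distance to a saddle point. We know of no earlier error bound under matrix noise that covers all convex objectives, even a qualitative one.

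### 1.1 Contributions and paper organization

1. Sections 2 and 3 collect the tools and the optimality measures.
2. Section 4 gives the main result, Theorem 1. For $b\ne0$ and a non-zero multiplier, it yields MSR and QEB with constants that depend on $f$ only through the norms of the solution. When the ratio $\omega$ of (3) is bounded and $\delta$ is not exponentially small, the MSR constant has the same order as the bound of [20] for linear systems, and this order is optimal.
3. Section 5 derives a stopping criterion that, with probability $1-\delta$, is correct at all points simultaneously. It also bounds the running time of restarted PDHG when the norms of the solution are known up to a constant factor.
4. Appendix A contains the proof of Theorem 1.

### 1.2 Notations

We write $z=(x,y)\in\mathcal Z=\mathbb R^n\times\mathbb R^m$. The set of saddle points, possibly empty, is $\mathcal Z^\star$, and the optimal value is $f^\star$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|Q\|_0=\inf_{q\in Q}\|q\|$ for a set $Q$. Matrices carry the Frobenius inner product and norm $\|\cdot\|_F$. We often use
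$$|\langle E,D\rangle|\le\sqrt k\,\|E\|\,\|D\|_F\qquad\text{if }\operatorname{rank}D\le k.\tag{1}$$
The $m\times n$ matrix $N$ has independent standard Gaussian entries, and $\varphi_r$ is the density of $rN$. The letters $c,C$ denote positive absolute constants that may change from line to line. Indexed constants are fixed.

## 2 Background

**Proposition 1** (Gaussian matrices, [7]). *If $m\le n$, then $\mathbb E\|N\|\le2\sqrt n$ and $\mathbb P(\|N\|\ge2\sqrt n+t)\le e^{-t^2/2}$ for $t\ge0$.*

**Proposition 2** (Area formula, [13]). *Let $\mathcal V\subset\mathbb R^d$ be open, $\Phi:\mathcal V\to\mathbb R^d$ of class $C^1$, and $u\ge0$ Borel. Then $\int_{\Phi(\mathcal V)}u\le\int_{\mathcal V}(u\circ\Phi)\,|\det \mathrm d\Phi|$, with equality if $\Phi$ is injective.*

**Proposition 3** (Homotopy invariance of the degree, [8]). *Let $\Omega\subset\mathbb R^d$ be bounded and open, and let $\Gamma:[0,1]\times\Omega\to\mathbb R^d$ be continuous. Suppose that the zeros of all the maps $\Gamma(t,\cdot)$ lie in one compact subset of $\Omega$, and that $\Gamma(0,z)=z-z_0$ with $z_0\in\Omega$. Then $\Gamma(1,\cdot)$ has a zero.*

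**Proposition 4** (Maximal ergodic inequality, [12, VIII.7]). *Fix a matrix $\bar A$. For a Borel function $u\ge0$, define the Ornstein–Uhlenbeck semigroup and its maximal function by*
$$O_\tau u(A)=\mathbb E\,u\big(\bar A+e^{-\tau}(A-\bar A)+\sqrt{1-e^{-2\tau}}\,N\big),\qquad u^*(A)=\sup_{t>0}\frac1t\int_0^tO_\tau u(A)\,d\tau .$$
*Then $\mathbb P(u^*(\bar A+N)>a)\le2\,\mathbb E\,u(\bar A+N)/a$ for all $a>0$.*

**Lemma 1.** *Let $M$ be a $d\times d$ matrix with $\langle Mv,v\rangle\ge0$ for all $v$. Let $P$ be symmetric with $0\prec\mu I\preceq P\preceq\mu'I$, and let $E$ have rank at most $k$. Then*
$$0<\det(M+\mu I)\le\det(M+P)\le\det(M+\mu'I)\le(\mu'/\mu)^d\det(M+\mu I),$$
$$|\det(M+P+E)|\le(1+\|E\|/\mu)^k\det(M+P).$$

*Proof.* The symmetric part of $M+P$ is at least $\mu I$. Hence $\det(M+P)>0$, and $(M+P)^{-1}$ has norm at most $1/\mu$ and a positive definite symmetric part. The derivative of $\log\det(M+P)$ in a direction $P'\succeq0$ is $\operatorname{tr}((M+P)^{-1}P')\ge0$, and it is at most $d/\mu$ for $P'=I$. Integration gives the first line. For the second, $(M+P)^{-1}E$ has at most $k$ non-zero eigenvalues, each of modulus at most $\|E\|/\mu$. ∎

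## 3 Optimality measures

A perturbation of $A$ changes $A^Ty$ in proportion to $\|y\|$, and $Ax$ in proportion to $\|x\|$. We therefore measure errors relative to a pair of scales $R=(R_x,R_y)\in(0,\infty)^2$.

**Definition 1** (Relative KKT error). We set
$$\|z\|_R^2=\frac{\|x\|^2}{R_x^2}+\frac{\|y\|^2}{R_y^2},\qquad \mathcal K_R(z)=\frac{\|\partial f(x)+A^Ty\|_0^2}{R_y^2}+\frac{\|Ax-b\|^2}{R_x^2},$$
$$\mathcal S(R)=\{z:\ R_x/4<\|x\|<4R_x,\ \ R_y/4<\|y\|<4R_y\}.$$
The KKT error of [23] is $\mathcal K=\mathcal K_{(1,1)}$.

**Definition 2** (Self-centered smoothed duality gap, [14, 22]). For $\beta=(\beta_x,\beta_y)\in(0,\infty)^2$,
$$\mathcal G_\beta(z)=\sup_{z'\in\mathcal Z}\ \mathcal L(x,y')-\mathcal L(x',y)-\frac{\beta_x}2\|x'-x\|^2-\frac{\beta_y}2\|y'-y\|^2 .$$
For $s>0$ we write $\beta(R,s)=(sR_y/R_x,\ sR_x/R_y)$.

MSR holds on a set if $\sqrt{\mathcal K(z)}\ge\gamma\operatorname{dist}(z,\mathcal Z^\star)$ there for some $\gamma>0$. QEB holds if $\mathcal G_\beta(z)\ge\frac\eta2\operatorname{dist}(z,\mathcal Z^\star)^2$ there for some $\eta>0$.

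*Remark 1.* Replace $x$, $y$, $f$, $b$ by $x/R_x$, $y/R_y$, $f(R_x\,\cdot)/(R_xR_y)$, $b/R_x$, and keep $A$. In the new problem, the norm, the KKT error and $\mathcal G_{(s,s)}$ equal $\|\cdot\|_R$, $\mathcal K_R$ and $\mathcal G_{\beta(R,s)}/(R_xR_y)$. We may thus take $R=(1,1)$ in all proofs.

The next lemma rearranges estimates from [23].

**Lemma 2.** *Let $\mathcal G=\mathcal G_{(s,s)}(z)$, $p=\operatorname{Prox}_{f/s}(x-A^Ty/s)$ and $\bar z=(p,y)$. Then:*

(a) $\mathcal G\le\mathcal K(z)/s$;

(b) $\|z-\bar z\|\le\sqrt{2\mathcal G/s}$ *and* $\sqrt{\mathcal K(\bar z)}\le(s+\|A\|)\sqrt{2\mathcal G/s}$;

(c) $|\mathcal L(z)-f^\star|\le\mathcal G+\sqrt{2s\mathcal G}\,\|z-z^\star\|$ *for every $z^\star\in\mathcal Z^\star$.*

*Proof.* Part (a), the inclusion $s(x-p)\in\partial f(p)+A^Ty$ and the relations
$$\mathcal G=\mathcal L(x,y)-\mathcal L(p,y)-\frac s2\|x-p\|^2+\frac{\|Ax-b\|^2}{2s}\ \ge\ \frac s2\|x-p\|^2+\frac{\|Ax-b\|^2}{2s}\tag{2}$$
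are proved in [23, Sects. 4 and 6.1], without using the existence of a saddle point. Part (b) follows from them and from $\|Ap-b\|\le\|Ax-b\|+\|A\|\|x-p\|$.

For (c), the inclusion gives $f^\star=\mathcal L(x^\star,y)\ge\mathcal L(p,y)+s\langle x-p,x^\star-p\rangle$. With (2), this yields $\mathcal L(z)-f^\star\le\mathcal G+s\langle x-p,x-x^\star\rangle$. Conversely, $\mathcal L(x,y^\star)\ge f^\star$ gives $\mathcal L(z)-f^\star\ge\langle Ax-b,y-y^\star\rangle$. By (2), both $s\|x-p\|$ and $\|Ax-b\|$ are at most $\sqrt{2s\mathcal G}$. ∎

Since $\mathcal G_\beta$ is non-increasing in $\beta$, part (a) shows that QEB fails for every $\beta$ wherever MSR fails.

## 4 Regularity bounds

### 4.1 Main result

We replace the regularity assumptions of [23] by an assumption on how the matrix is produced.

**Assumption 1.** We have $m\le n$ and $A=\bar A+\sigma N$ with $\sigma>0$. The matrix $\bar A$, the proper closed convex function $f$ and the vector $b\ne0$ are deterministic.

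The condition $m\le n$ costs nothing, since otherwise (P) is almost surely infeasible. For scales $R$ and $\delta\in(0,1)$, define
$$L=\sqrt{n+\log(2/\delta)},\qquad \omega=1+\frac{R_x}{\|b\|}\Big(\frac{\|A^Tb\|}{\|b\|}+\sigma L\Big),\qquad \gamma(R,\delta)=c_\star\frac{\sigma\delta}{\omega^3L}.\tag{3}$$
When $R_x\approx\|x^\star\|$, the ratio $\omega$ is bounded as soon as $\|Ax^\star\|$ is comparable to $(\|A\|+\sigma L)\|x^\star\|$.

**Theorem 1.** *There is an absolute constant $c_\star>0$ with the following property. Under Assumption 1, fix $R$ and $\delta$, and let $\gamma=\gamma(R,\delta)$. On an event $\mathcal E(R,\delta)$ of probability at least $1-\delta$:*

(i) *for all $z\in\mathcal S(R)$ and all $z'\in\mathcal Z$,*
$$\max\{\mathcal K_R(z),\mathcal K_R(z')\}\ \ge\ \gamma^2\min\{1,\|z-z'\|_R^2\};\tag{4}$$

(ii) *if $\mathcal K_R(z)<\gamma^2$ for some $z\in\mathcal S(R)$, then $\mathcal Z^\star\ne\emptyset$.*

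The proof is in Appendix A. Inequality (4) does not mention the solution, which is what will make it usable as a stopping criterion. We first apply it at a saddle point.

**Theorem 2** (MSR and QEB). *Under Assumption 1, on the event $\mathcal E(R,\delta)$, suppose that a saddle point $z^\star$ lies in $\mathcal S(R)$. Then $\mathcal Z^\star=\{z^\star\}$, and for all $z\in\mathcal Z$ and $s>0$,*
$$\sqrt{\mathcal K_R(z)}\ge\gamma\min\{1,\|z-z^\star\|_R\},\qquad \mathcal G_{\beta(R,s)}(z)\ge\frac{sR_xR_y}{2\chi^2}\min\{1,\|z-z^\star\|_R^2\},\tag{5}$$
*where $\gamma=\gamma(R,\delta)$ and $\chi=1+(s+\|A\|)/\gamma$.*

*Proof.* Inequality (4) for the pair $(z^\star,z)$ is the first bound, and it implies uniqueness. For $R=(1,1)$, this bound at $\bar z$ and Lemma 2(b) give
$$\min\{1,\|z-z^\star\|\}\le\|z-\bar z\|+\sqrt{\mathcal K(\bar z)}/\gamma\le\chi\sqrt{2\mathcal G/s}.\qquad∎$$

**Corollary 1.** *Fix a proper closed convex $f$ and $b\neq0$. For Lebesgue-almost every $A$, if (SPP) has a saddle point with $y^\star\ne0$, then it has no other, and MSR and QEB hold on every bounded set.*

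*Proof.* Almost surely, for each $R\in\{2^i:i\in\mathbb Z\}^2$, at least one of the events $\mathcal E(R,1/k)$, $k\ge2$, occurs. Since $x^\star\ne0$ and $y^\star\ne0$, the saddle point lies in one of these sets $\mathcal S(R)$, and Theorem 2 applies. ∎

The condition $y^\star\ne0$ holds whenever $f^\star>\inf f$. In particular, it is automatic when $f$ is a norm.

If $b$ is noisy as well, the factor $\omega$ disappears.

**Corollary 2.** *Keep Assumption 1 on $f$ and $A$. Let $b$ be any fixed vector plus independent $\mathcal N(0,\sigma^2R_x^2)$ entries, independent of $A$. With probability at least $1-\delta$, (4) holds with $\gamma=c\sigma\delta/L$ for all $z'$ and all $z$ with $\|x\|<3R_x$ and $R_y/4<\|y\|<4R_y$.*

*Proof.* Take $R=(1,1)$. Draw $(g,g_0)\in\mathbb R^n\times\mathbb R$ with independent $\mathcal N(0,\sigma^2)$ entries. For each integer $k\ge1$, put $k'=k+g_0$ and apply Theorem 1 to
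$$\min_{x,t}f(x)\quad\text{subject to}\quad Ax-tb=0,\qquad\langle g,x\rangle+k't=k .$$
By Fatou's lemma, with probability at least $1-\delta$ its conclusion holds for infinitely many $k$.

Lift $z$ by taking $t=(k-\langle g,x\rangle)/k'$, with $\langle b,y\rangle/k'$ as the last multiplier, and lift $z'$ likewise. Lifting does not decrease distances, and the lift of $z$ lies in $\mathcal S(1,1)$ for large $k$. The KKT error of a lifted point equals that of the original point for the data $(A+bg^T/k',\,kb/k')$. These data tend to $(A,b)$, and the ratio $\omega$ of the lifted problem tends to $2$. Passing to the limit gives the claim. ∎

### 4.2 Tightness and counter-examples

**Proposition 5.** *Let $n\ge64$, $2e^{-n/8}\le\delta\le1/10$, $m=1$, $\bar A=0$, $f=\sigma n\|\cdot\|_\infty$, $b=\sigma\sqrt n$ and $R=(1,1)$. With probability at least $2\delta$, a saddle point lies in $\mathcal S(R)$, $\omega\le5$, and the first inequality of (5) fails for every $\gamma>11\sigma\delta/\sqrt n$.*

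*Proof.* Take $\sigma=1$, write $A=a^T$, and let $q=n/\|a\|_1$. Then $z^\star=(q\operatorname{sgn}(a)/\sqrt n,\,-q)$ is a saddle point. By Gaussian concentration, $\|a\|_1>n/4$ and $\|a\|\le2\sqrt n$ outside an event of probability $2e^{-n/8}\le\delta$. In that case $z^\star\in\mathcal S(R)$ and $\omega\le5$.

With probability at least $1-e^{-4.8\delta}\ge3\delta$, some entry satisfies $|a_i|\le10\delta/n$. Changing the sign of $x_i^\star$ gives a point $z$ with $\|z-z^\star\|=2q/\sqrt n\le1$ and $\sqrt{\mathcal K(z)}\le2q|a_i|\sqrt{1+1/n}$. Thus (5) forces $\gamma\le|a_i|\sqrt{n+1}\le11\delta/\sqrt n$. ∎

*Counter-example 1 (zero multiplier).* Let $m<n$ and $f(x)=\max(\|x\|-1,0)^4$. Consider the open set of matrices of rank $m$ whose feasible set meets the open unit ball. For these matrices, $y^\star=0$ and the primal solutions are the feasible points of the closed unit ball. A feasible $x$ at distance $t$ from them has $\mathcal K(x,0)\le16t^6$. Hence MSR fails.

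The role of $b\ne0$ is less apparent. Without it, regularity can fail even at a unique saddle point with non-zero components.

*Counter-example 2 (zero right-hand side).* The Weierstrass function $w(t)=\sum_{k\ge0}2^{-k}\cos(2^k\pi t)$ is $\frac12$-Hölder and has a finite derivative nowhere [15]. By Stepanov's theorem [13, 3.1.9],
$$\limsup_{h\to0}|w(t+h)-w(t)|/|h|=\infty\quad\text{for almost every }t.\tag{6}$$
Let $e(t,h)=\int_t^{t+h}w-\frac h2(w(t)+w(t+h))$. The $k$-th term of the series contributes at most $C\min(2^k|h|^3,2^{-k}|h|)$, so $|e(t,h)|\le Ch^2$.

For a small $\epsilon>0$, put $g=\sqrt{1+\epsilon w}$ and $v(t)=\int_0^t(1+\tau)g(\tau)^2d\tau$. For $t,t+h\in[0,1]$,
$$\begin{aligned}&v(t+h)-v(t)-(1+t)g(t)g(t+h)h\\&\quad=\int_t^{t+h}(\tau-t)g(\tau)^2d\tau+(1+t)\Big[\epsilon\,e(t,h)+\frac h2\big(g(t+h)-g(t)\big)^2\Big]\ \ge\ \frac{h^2}4.\end{aligned}\tag{7}$$
Define a convex function on $\mathbb R^2$ by
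$$f(x)=\max_{0\le t\le1}\ v(t)+(1+t)g(t)(x_2-tx_1).$$
By (7), at $x(t)=g(t)(1,t)$ the maximum is attained only at $t$. Thus $\partial f(x(t))=\{(1+t)g(t)(-t,1)\}$.

Let $b=0$ and $A=a(-t,1)$, with $a>0$ and $0<t<1$. Then $z(t)=(x(t),-(1+t)g(t)/a)$ is a saddle point, and the multiplier is unique. The primal solution is unique too. Indeed, at $x=\xi(1,t)$ with $\xi\ne g(t)$, the term of index $t+h$ equals $v(t)+(1+t)g(t)(g(t)-\xi)h+o(h)$, which exceeds $v(t)$ for a suitable $h$.

For this $A$ we have $\mathcal K(z(t+h))=O(h^2)$, while $\|z(t+h)-z(t)\|\ge|g(t+h)-g(t)|$. By (6), MSR fails for almost every $A$ in an open cone.

*Remark 2.* Some dependence on $\omega$ is therefore necessary in Theorem 1. Otherwise, letting $b\to0$ and using Fatou's lemma would give (4) for $b=0$, in contradiction with Counter-example 2.

## 5 Optimality gap bounds

### 5.1 A stopping criterion

The scales can be read from the current point. Fix $\delta\in(0,1)$. For $z$ with $x\ne0$ and $y\ne0$, let $i=\lfloor\log_2\|x\|\rfloor$, $j=\lfloor\log_2\|y\|\rfloor$ and $R=(2^i,2^j)$. For $s>0$, put $\beta=\beta(R,s)$ and
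$$\delta_{ij}=\frac{\delta}{10(1+i^2)(1+j^2)},\qquad \chi(z)=1+\frac{s+\|A\|}{\gamma(R,\delta_{ij})},\qquad \Delta(z)=\chi(z)\sqrt{\frac{2\mathcal G_\beta(z)}{sR_xR_y}} .$$
These quantities involve neither $\bar A$ nor the solution.

**Theorem 3.** *Under Assumption 1, with probability at least $1-\delta$, the following holds for all $s>0$ and all $z$ with $x\ne0$, $y\ne0$ and $\Delta(z)\le1/2$. There is a unique saddle point $z^\star$, it satisfies $\|z-z^\star\|_R\le\Delta(z)$, and*
$$\big|f(x)-f^\star+\langle Ax-b,y\rangle\big|\le(1+2\chi(z))\,\mathcal G_\beta(z).\tag{8}$$

*Proof.* Since $\big(\sum_{i\in\mathbb Z}(1+i^2)^{-1}\big)^2=(\pi\coth\pi)^2<10$, all the events $\mathcal E((2^i,2^j),\delta_{ij})$ occur together with probability at least $1-\delta$.

Given $z$, rescale so that $R=(1,1)$. Then $\|x\|,\|y\|\in[1,2)$. Lemma 2(b) gives
$$\|z-\bar z\|+\sqrt{\mathcal K(\bar z)}/\gamma\le\Delta(z)\le1/2 .$$
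Hence $\bar z\in\mathcal S(R)$ and $\mathcal K(\bar z)<\gamma^2$. By Theorem 1, a saddle point $z^\star$ exists and $\|\bar z-z^\star\|\le\sqrt{\mathcal K(\bar z)}/\gamma$. So $\|z-z^\star\|\le\Delta(z)$ and $z^\star\in\mathcal S(R)$. Theorem 2 gives uniqueness, and Lemma 2(c) gives (8). ∎

Consequently, one may stop at the first point with $x\neq0$ and $y\neq0$ that satisfies
$$\Delta(z)\le\tfrac12,\qquad\|Ax-b\|\le\varepsilon,\qquad|\langle Ax-b,y\rangle|+(1+2\chi(z))\,\mathcal G_\beta(z)\le\varepsilon.\tag{9}$$
On the event of Theorem 3, such a point satisfies $|f(x)-f^\star|\le\varepsilon$, so it is an $\varepsilon$-solution in the sense of [23]. The same event serves for every algorithm and every $\varepsilon$.

### 5.2 Running time

Given $R$, let $T$ be the PDHG step [6]
$$x^+=\operatorname{Prox}_{\tau_xf}(x-\tau_xA^Ty),\qquad y^+=y+\tau_y\big(A(2x^+-x)-b\big),$$
with $\tau_x=R_x/(2\|A\|R_y)$ and $\tau_y=R_y/(2\|A\|R_x)$. We use the restarted Halpern scheme of [17] with period $K=\lceil72\|A\|/\gamma(R,\delta)\rceil$. Starting from $z^{(0)}=0$, one epoch is
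$$v_0=z^{(j)},\qquad v_{k+1}=\tfrac1{k+2}v_0+\tfrac{k+1}{k+2}Tv_k,\qquad z^{(j+1)}=Tv_{K-1}.$$

**Theorem 4.** *Under the hypotheses of Theorem 2, for all $j\ge1$,*
$$\|z^{(j)}-z^\star\|_R\le\sqrt{\mathcal K_R(z^{(j)})}/\gamma\le6\cdot12^{-j}.$$
*For $\varepsilon\le1/2$, the number of PDHG steps needed to reach $\|z-z^\star\|_R\le\varepsilon$ is therefore at most*
$$C\Big(1+\frac{\omega^3\|A\|\sqrt{n+\log(2/\delta)}}{\sigma\delta}\Big)\log\frac1\varepsilon .$$

*Proof.* Given (5), this is the usual restart argument. Take $R=(1,1)$ and
$$P=\begin{pmatrix}2\|A\|I&-A^T\\-A&2\|A\|I\end{pmatrix},\qquad \|A\|I\preceq P\preceq3\|A\|I .$$
We have $P(z-Tz)\in(\partial f(x^+)+A^Ty^+)\times\{b-Ax^+\}$. By monotonicity, $T$ is nonexpansive in the norm $\|\cdot\|_P$, and its fixed points are the saddle points. Lieder's bound [16] states that $\|v_k-Tv_k\|_P\le2\|v_0-z^\star\|_P/(k+1)$. Hence
$$\sqrt{\mathcal K(z^{(j+1)})}\le\frac{6\|A\|}K\|z^{(j)}-z^\star\|\le\frac\gamma{12}\|z^{(j)}-z^\star\|.$$
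Since $\|z^{(0)}-z^\star\|<6$, the claim follows from (5) by induction. ∎

By Lemma 2(a), for fixed $s$ these iterates pass test (9) after $O(\log(1/\varepsilon))$ epochs as $\varepsilon\to0$.

## 6 Conclusion and perspectives

For every convex objective and every fixed $b\ne0$:

- at a non-zero multiplier, the regularity assumptions of [23] hold on bounded sets for almost every matrix;
- under Gaussian noise, their constants admit lower bounds that depend on $f$ only through the norms of the solution;
- given the noise level, the smoothed duality gap certifies with high probability the existence of a solution, the distance to it and the optimality gap.

Three limitations suggest further work.

- The constant $c_\star$ is effective, but we have not evaluated it, and our proof gives a very small value. Test (9) needs a sharper numerical value to be practical.
- We do not know the correct exponent of $\omega$.
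- The noise is dense and independent of $f$ and $b$. Sparse perturbations and planted models $b=Ax_0$ are not covered.

## Appendix A. Proof of Theorem 1

We attach to each matrix a determinant that measures how much Tikhonov regularization expands volume, and we show that its mean is bounded. If (4) fails at $A$, many well-separated points are exact solutions for matrices near $A$. Each of them forces a fixed amount of this volume to lie near $A$. By Proposition 4, this is rare, at all scales at once.

Measuring a monotone map by the Jacobian of its regularization is an idea from Alberti and Ambrosio [1]. Ornstein–Uhlenbeck maximal functions are used for dimension-free Lipschitz estimates in [2]. Lemma 4 is a backward error bound in the spirit of [19].

By Remark 1, and after dividing $f$, $A$ and $b$ by $\sigma$, we assume $\sigma=R_x=R_y=1$. Put
$$\kappa=1+\frac{\|\bar A^Tb\|}{\|b\|^2}+\frac L{\|b\|},\qquad\lambda=\frac1{\kappa L},$$
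$$\mathcal B_k=\{A:\|A-\bar A\|<kL\},\qquad\mathcal S_k=\{z:\ 1/k<\|x\|<k,\ 1/k<\|y\|<k\}.$$
Then $\kappa\ge1$, $L\ge1$, and
$$\frac1{\|b\|}\le\frac\kappa L,\qquad\frac{\|A^Tb\|}{\|b\|^2}\le5\kappa\ \text{ on }\mathcal B_5,\qquad\kappa\le4\omega\ \text{ on }\mathcal B_3.\tag{10}$$

Until Section A.5, **$f$ is of class $C^2$ and strongly convex**. Define
$$F_A(z)=(\nabla f(x)+A^Ty,\ b-Ax),\qquad M_A=\mathrm dF_A(z)=\begin{pmatrix}\nabla^2f(x)&A^T\\-A&0\end{pmatrix},$$
$$J_zE=(E^Ty,\,-Ex),\qquad D(z,z_0)=y_0x^T-yx_0^T .$$
The map $F_A$ is monotone, $\mathcal K=\|F_A\|^2$, and
$$F_{A+E}(z)=F_A(z)+J_zE,\qquad\langle J_zE,z-z_0\rangle=\langle E,D(z,z_0)\rangle.\tag{11}$$
We call $(A,z)$ an *exact pair* if $F_A(z)=0$.

Suppose that $A$ has rank $m$. Then $M_A$ is invertible, with $\det M_A>0$. Each equation $F_A(z)=\xi$ is the KKT system of a feasible strongly convex problem, so it has exactly one solution. Hence $F_A$ is a diffeomorphism, and $z(A)=F_A^{-1}(0)$ is a $C^1$ function of $A$ with differential $-M_A^{-1}J_{z(A)}$.

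### A.1 Exact pairs

The vector $J_zE$ is always orthogonal to $z$, so perturbations of the matrix miss one direction of the residual. Lemmas 3(c) and 4 recover this direction from $b\ne0$.

**Lemma 3.**

(a) *If $(A,z)$ and $(A_0,z_0)$ are exact pairs, then $\langle A-A_0,D(z,z_0)\rangle\le0$.*

(b) *If $z_0\in\mathcal S_6$, then $\operatorname{dist}(z,\mathbb Rz_0)\le6\|D(z,z_0)\|_F$ for all $z$.*

(c) *If $(A,z)$ and $(A_0,z_0)$ are exact pairs with $A_0\in\mathcal B_5$ and $z,z_0\in\mathcal S_{12}$, then*
$$\|z-z_0\|\le C\kappa\big(\operatorname{dist}(z,\mathbb Rz_0)+\|A-A_0\|/L\big).$$

*Proof.* (a) By (11), the inner product equals $-\langle F_{A_0}(z)-F_{A_0}(z_0),z-z_0\rangle\le0$.

(b) Write $x=ax_0+x_\perp$ and $y=a'y_0+y_\perp$, with $x_\perp\perp x_0$ and $y_\perp\perp y_0$. Then
$$\|D\|_F^2=(a-a')^2\|x_0\|^2\|y_0\|^2+\|y_0\|^2\|x_\perp\|^2+\|x_0\|^2\|y_\perp\|^2\ge\tfrac1{36}\|z-az_0\|^2 .$$

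(c) Write $z=az_0+v$ with $\|v\|=\operatorname{dist}(z,\mathbb Rz_0)$. Then $b=Ax=(A-A_0)x+ab+A_0v_x$. Take the inner product with $b/\|b\|^2$ and use (10) to get
$$|1-a|\le12\kappa\|A-A_0\|/L+5\kappa\|v\|.$$
Finally, $\|z-z_0\|\le|1-a|\|z_0\|+\|v\|$. ∎

**Lemma 4.** *Let $A\in\mathcal B_3$, $z\in\mathcal S_5$ and $\xi=F_A(z)$, with $\|\xi\|\le1/(240\kappa)$. Put $\tilde y=y-\langle\xi,z\rangle b/\|b\|^2$ and $\tilde z=(x,\tilde y)$. Then $\tilde z\in\mathcal S_6$, and there is an exact pair $(\tilde A,\tilde z)$ with*
$$\|\tilde A-A\|+\|\tilde z-z\|\le C_0\kappa\|\xi\| .$$

*Proof.* By (10), $\|\tilde z-z\|\le8\kappa\|\xi\|\le1/30$, and $\zeta=F_A(\tilde z)$ satisfies $\|\zeta\|\le C\kappa\|\xi\|$. The identity $\langle F_A(z),z\rangle=\langle\nabla f(x),x\rangle+\langle b,y\rangle$ shows that $\langle\zeta,\tilde z\rangle=0$.

Let $\Pi$ be the orthogonal projection onto $\tilde y^\perp$, and let
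$$E=-\frac{\tilde y\,\zeta_x^T}{\|\tilde y\|^2}+\frac{\Pi\zeta_y\,x^T}{\|x\|^2}.$$
Then $E^T\tilde y=-\zeta_x$, and $Ex=\zeta_y$ because $\langle\zeta,\tilde z\rangle=0$. So $\tilde A=A+E$ has the required properties. ∎

**Lemma 5.** *The exact pairs with $\operatorname{rank}A<m$ are covered by finitely many $C^1$ images of open sets of dimension less than $mn$.*

*Proof.* Let $\operatorname{rank}A=m-k$. Since $b\ne0$, we have $1\le k<m$. After reordering the rows, $A=\binom{A_1}{SA_1}$ with $A_1$ of full row rank, and $b=(b_1,b_2)$ with $Sb_1=b_2$. Thus $b_1\ne0$, and $S$ ranges over an affine space of dimension $k(m-k-1)$.

The point $(x,y_1+S^Ty_2)$ is the saddle point for the data $(A_1,b_1)$, so it is a $C^1$ function of $A_1$. Hence $(A,z)$ is a $C^1$ function of $(A_1,S,y_2)$. These parameters have dimension $(m-k)(n+k)<mn$. ∎

### A.2 The mean of a determinant

Let $\mathcal U$ be the open set of matrices $A\in\mathcal B_5$ of rank $m$ with $z(A)\in\mathcal S_{12}$. For $\mu>0$, define
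$$h_\mu(A)=\frac{\det(M_A+\mu I)}{\det M_A}\ \text{ on }\mathcal U,\qquad h_\mu=0\ \text{ elsewhere},$$
where $M_A$ is evaluated at $z(A)$.

**Lemma 6.** *For all $\mu>0$, $\ \mathbb E\,h_\mu(\bar A+N)\le C_1e^{C_1\mu/\lambda}$.*

*Proof.* Put $k=\mu/\lambda$, and suppose first that $k\le c_1L^2$ for a small constant $c_1$. By (10), $\mu/\|b\|\le k/L^2\le c_1$.

*Step 1: absorbing the regularization into the matrix.* For $z\in\mathcal S_{12}$, consider the equation in $y'$
$$y=y'+\alpha b,\qquad\alpha=\mu(\|x\|^2+\|y'\|^2)/\|b\|^2 .$$
If $c_1$ is small, the contraction principle gives a unique solution with $\|y'-y\|<1/24$, and it depends smoothly on $z$. Define $\Theta(A,z)=(A',z')$ by
$$z'=(x,y'),\qquad Q=I+\alpha\frac{y'b^T}{\|y'\|^2},\qquad A'=QA-\mu\frac{y'x^T}{\|y'\|^2}.$$
The matrix $Q-I$ has rank one and norm at most $Ck/L^2$. For small $c_1$, therefore, $\|Q\|^2\le2$ and $\det Q\ge e^{-Ck/L^2}$.

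We have $Q^Ty'=y$ and $Qb=b+\mu(1+\|x\|^2/\|y'\|^2)y'$. With $\hat Q=\operatorname{diag}(I,Q)$, these give the identity
$$F_{A'}(z')+\mu z'=\hat Q\,F_A(z).\tag{12}$$
For $A\in\mathcal U$, let $\Psi(A)$ be the matrix $A'$ obtained from $z=z(A)$. By (12), $z'$ is then the unique zero of the strongly monotone map $F_{A'}+\mu I$. So $A'$ determines $z'$, then $Q$, then $A$. Hence $\Psi$ is injective.

*Step 2: the Jacobian.* The map $\Theta$ is triangular, and
$$\det\mathrm d\Theta=(\det Q)^n/\nu,\qquad \nu=1+2\mu\langle y',b\rangle/\|b\|^2\in[1/2,2].$$
Near $(A,z(A))$, use the coordinates $(A,\xi)$ with $\xi=F_A(z)$. At the image point, use $(A',\xi')$ with $\xi'=F_{A'}(z')+\mu z'$. By (12), $\xi'=\hat Q\xi$. At $\xi=0$, the differential of $\Theta$ in these coordinates is therefore block triangular, with diagonal blocks $\mathrm d\Psi$ and $\hat Q$. The chain rule gives
$$\det\mathrm d\Psi=\frac{(\det Q)^{n-1}}\nu\cdot\frac{\det(M_{A'}+\mu I)}{\det M_A}.$$
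All the matrices $M$ here contain the same Hessian $\nabla^2f(x)$.

The difference $M_{QA}-M_{A'}$ has rank at most two and norm at most $C\mu$, and $M_{QA}=\hat QM_A\hat Q^T$. Lemma 1 yields
$$\begin{aligned}C\det(M_{A'}+\mu I)&\ge\det(M_{QA}+\mu I)\\&=(\det Q)^2\det\big(M_A+\mu(\hat Q^T\hat Q)^{-1}\big)\ge(\det Q)^2\det\big(M_A+\tfrac\mu2I\big).\end{aligned}$$
Since $n\le L^2$, we obtain $\det\mathrm d\Psi\ge ce^{-Ck}h_{\mu/2}$.

*Step 3: the density.* The matrix $A'-A=y'(\alpha A^Tb-\mu x)^T/\|y'\|^2$ has rank at most one. By (10), its norm is at most $C\mu\kappa=Ck/L$. Since $\|A-\bar A\|<5L$ and $k\le c_1L^2$, inequality (1) gives
$$\|A'-\bar A\|_F^2\le\|A-\bar A\|_F^2+Ck.$$
By Proposition 2,
$$1\ge\int_{\mathcal U}\varphi_1(\Psi(A)-\bar A)\det\mathrm d\Psi(A)\,dA\ge ce^{-Ck}\,\mathbb E\,h_{\mu/2}.$$
This proves the lemma for $\mu\le\mu_1:=c_1L^2\lambda/2$. For $\mu>\mu_1$, Lemma 1 gives
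$$h_\mu\le(\mu/\mu_1)^{2n}h_{\mu_1}\le e^{2n\mu/\mu_1}h_{\mu_1},$$
and $2n/\mu_1\le C/\lambda$. ∎

Define $H=\sum_{k\ge1}e^{-(C_1+1)k}h_{k\lambda}$. Since $h_\mu$ is non-decreasing in $\mu$,
$$\mathbb E\,H(\bar A+N)\le C_1,\qquad h_\mu\le e^{(C_1+1)\lceil\mu/\lambda\rceil}H.\tag{13}$$

### A.3 The contribution of one exact pair

Let $\rho=c_0/\kappa$, where the small constant $c_0$ is fixed in the next proof.

**Lemma 7.** *Let $(A_0,z_0)$ be an exact pair with $A_0\in\mathcal B_4$ and $z_0\in\mathcal S_6$. Let $0<r\le\lambda\rho$ and $\|B-A_0\|\le r$. Then*
$$\int_{\mathcal U}H(A)\exp\Big(-\frac{\lambda^2\|D(z(A),z_0)\|_F^2}{8r^2}\Big)\varphi_r(A-B)\,dA\ \ge\ c .$$

*Proof.* Write $D=D(z,z_0)$. On the open set
$$\Omega=\{z:\|z-z_0\|<1/12,\ \|D\|_F<\rho\}\subset\mathcal S_{12},$$
define
$$u(z)=\big(1-\|D\|_F^2/\rho^2\big)^{-1}\ge1,\qquad V(z)=\lambda\,u(z)\,D .$$

*Step 1: if $\|W-A_0\|\le5rL$, there is $z\in\Omega$ such that $(W+V(z),z)$ is an exact pair and $W+V(z)\in\mathcal B_5$.*

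We begin with an a priori bound. Suppose that $z\in\Omega$ and that $(A,z)$ is exact, where $A=W+V(z)$. Lemma 3(a) gives $\|V\|_F^2\le\langle A_0-W,V\rangle$. By (1),
$$\|V(z)\|_F\le\sqrt2\,\|W-A_0\|\le8rL,\qquad\|A-A_0\|\le13rL.\tag{14}$$
Lemma 3(b,c) and $r\le\rho$ give $\|z-z_0\|\le C\kappa(6\rho+13r)\le19Cc_0$. Fix $c_0\le1/13$ so small that this is at most $1/24$. Then $A\in\mathcal B_5$. Moreover, (14) keeps $\|D\|_F$ away from $\rho$.

Consequently, the zeros of the maps
$$\Gamma_t(z)=F_{A_0+t(W-A_0)+V(z)}(z),\qquad0\le t\le1,$$
lie in one compact subset of $\Omega$. At a zero of $\Gamma_0$, (14) gives $V=0$, and then Lemma 3(b,c) gives $z=z_0$. By (11),
$$\langle\Gamma_0(z),z-z_0\rangle=\langle F_{A_0}(z),z-z_0\rangle+\langle V,D\rangle\ge0 .$$
So the convex combinations of $\Gamma_0(z)$ and $z-z_0$ vanish only at $z_0$. Proposition 3, applied to the two homotopies in succession, gives a zero of $\Gamma_1$.

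*Step 2: the area formula.* Let $\mathcal V=\{A\in\mathcal U:z(A)\in\Omega\}$ and $\Phi(A)=A-V(z(A))$. By Lemma 5, the matrices $A-V(z)$ that come from exact pairs with $\operatorname{rank}A<m$ form a null set. By Step 1, $\Phi(\mathcal V)$ therefore contains almost every $W$ with $\|W-A_0\|\le5rL$.

The matrix $W=B+rN$ satisfies this inequality when $\|N\|\le4\sqrt n$, which has probability at least $1/2$. Hence
$$\frac12\le\int_{\mathcal V}\varphi_r(\Phi(A)-B)\,|\det\mathrm d\Phi(A)|\,dA.\tag{15}$$

*Step 3: the Jacobian.* We have $\mathrm d\Phi=I+\mathrm dV\,M_A^{-1}J_z$, so
$$\det\mathrm d\Phi=\det(M_A+J_z\,\mathrm dV)/\det M_A .$$
For a direction $\dot z$, write $\dot D=D(\dot z,z_0)$. Then
$$\mathrm dV\,\dot z=\lambda u\dot D+2\lambda u^2\rho^{-2}\langle D,\dot D\rangle D,$$
$$J_z\dot D=\big(\langle y_0,y\rangle\dot x-\langle y,\dot y\rangle x_0,\ \ \langle x_0,x\rangle\dot y-\langle x,\dot x\rangle y_0\big).$$
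On $\Omega$, both $\langle x_0,x\rangle$ and $\langle y_0,y\rangle$ lie between two positive absolute constants. Thus $J_z\,\mathrm dV=P+E$, where $P$ is diagonal with $c\lambda uI\preceq P\preceq C\lambda uI$, and $E$ has rank at most three and norm at most $C\lambda u^2$. By Lemma 1 and (13),
$$|\det\mathrm d\Phi|\le Cu^3h_{C\lambda u}\le e^{Cu}H.\tag{16}$$

*Step 4: the density.* By Lemma 3(a) and (1), $\langle A-B,V\rangle\le\langle A_0-B,V\rangle\le\sqrt2\,r\|V\|_F$. Therefore
$$\|\Phi(A)-B\|_F^2\ge\|A-B\|_F^2+\tfrac12\|V\|_F^2-4r^2 .$$
We have both $\|V\|_F^2=\lambda^2\rho^2u(u-1)\ge r^2u(u-1)$ and $\|V\|_F\ge\lambda\|D\|_F$. It follows that
$$\varphi_r(\Phi(A)-B)\le e^{2-u(u-1)/8}\,e^{-\lambda^2\|D\|_F^2/(8r^2)}\,\varphi_r(A-B).$$
Insert this bound and (16) into (15). Since $Cu-u(u-1)/8$ is bounded above, the lemma follows. ∎

### A.4 The smooth case

By Propositions 1 and 4 and by (13), with probability at least $1-\delta$,
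$$\operatorname{rank}A=m,\qquad A\in\mathcal B_3,\qquad H^*(A)\le4C_1/\delta.\tag{17}$$
Fix such an $A$. Let $z\in\mathcal S_4$ and $z'\in\mathcal Z$, and put
$$e=\max\{\|F_A(z)\|,\|F_A(z')\|\},\qquad\ell=\min\{1/20,\|z-z'\|\}.$$
We claim that, for a small absolute constant $c_2$,
$$e\ge\frac{c_2\,\delta\,\ell}{\kappa^3L}.\tag{18}$$
Since $\kappa\le4\omega$, this gives (4) with $c_\star=c_2/1280$.

Suppose that (18) fails. Then $z\ne z'$, so $e>0$. Every smallness condition below follows by taking $c_2$ small, and the constants $c,C$ do not depend on $c_2$.

*A curve of exact pairs.* The preimage under $F_A$ of the segment $[F_A(z),F_A(z')]$ is a path from $z$ to $z'$ on which $\|F_A\|\le e$. Stop it when it first reaches distance $\ell$ from $z$, and parametrize the stopped path by $[0,1]$. It stays in $\mathcal S_5$.

Lemma 4 turns this path into exact pairs $(\tilde A_t,\tilde z_t)$. The point $\tilde z_t\in\mathcal S_6$ is continuous in $t$, and
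$$\|\tilde A_t-A\|\le C_0\kappa e,\qquad\tilde A_t\in\mathcal B_4,\qquad\|\tilde z_1-\tilde z_0\|\ge\ell/2 .$$
Let $\theta(v,v')\in[0,\pi/2]$ be the angle between the lines $\mathbb Rv$ and $\mathbb Rv'$. It satisfies the triangle inequality. For $v\in\mathcal S_{12}$, it is comparable to $\operatorname{dist}(v,\mathbb Rv')=\|v\|\sin\theta(v,v')$. Lemma 3(c) gives $\ell/2\le C\kappa\,\theta(\tilde z_1,\tilde z_0)+C\kappa^2e$, and hence
$$\theta(\tilde z_1,\tilde z_0)\ge c\ell/\kappa.\tag{19}$$

*The scale.* Let $r_0=2C_0\kappa e$ and $\tau\in[r_0^2,2r_0^2]$. Put $r=\sqrt{1-e^{-2\tau}}$ and $B=\bar A+e^{-\tau}(A-\bar A)$. Then
$$r_0\le r\le2r_0\le\lambda\rho,\qquad\|B-A\|\le3L\tau\le r_0/2 .$$
So $\|B-\tilde A_t\|\le r$, and Lemma 7 applies to every pair $(\tilde A_t,\tilde z_t)$ with the same $B$ and $r$.

*Counting.* By (19) and continuity, there are points $v_0,\dots,v_{K-1}$ on the curve $(\tilde z_t)$ with
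$$\theta(v_j,\tilde z_0)=\frac{jr}\lambda,\qquad K\ge\frac{c\lambda\ell}{\kappa r}\ge\frac{c\,\ell}{\kappa^3Le}.$$
For every $v\in\mathcal S_{12}$, Lemma 3(b) gives
$$\|D(v,v_j)\|_F\ge c\,\theta(v,v_j)\ge c\,|\theta(v,\tilde z_0)-jr/\lambda|.$$
Therefore
$$\sum_{j}\exp\Big(-\frac{\lambda^2\|D(v,v_j)\|_F^2}{8r^2}\Big)\le C .$$
Summing the inequality of Lemma 7 over $j$ yields
$$O_\tau H(A)=\int H(A')\,\varphi_r(A'-B)\,dA'\ge\frac{c\,\ell}{\kappa^3Le}>\frac c{c_2\delta}.$$
This holds for all $\tau\in[r_0^2,2r_0^2]$, so $H^*(A)\ge c/(2c_2\delta)$. For small $c_2$, this contradicts (17). Thus (18) holds.

### A.5 General objectives

Now let $f$ be proper, closed and convex. Take its Moreau envelope with parameter $1/k$, whose gradient is $k$-Lipschitz. Convolve it with a smooth probability density supported in the ball of radius $k^{-2}$, and add $\|x\|^2/(2k)$. The resulting function $f_k$ is smooth and strongly convex. For $q\in\partial f(x)$, the envelope has gradient $q$ at $x+q/k$. Hence
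$$\nabla f_k(x+q/k)\to q\qquad\text{whenever }q\in\partial f(x).\tag{20}$$

Let $\mathcal E(R,\delta)$ be the event that (17) holds for infinitely many of the functions $f_k$. By Fatou's lemma, its probability is at least $1-\delta$. Fix $A$ in this event and keep only those indices $k$. The constant $\gamma$ does not depend on $k$.

For (i), we may assume that $\mathcal K(z)$ and $\mathcal K(z')$ are finite. Choose subgradients $q$ and $q'$ that attain them. The point $(x+q/k,y)$ lies in the open set $\mathcal S_4$ for large $k$. Apply (4) for $f_k$ to $(x+q/k,y)$ and $(x'+q'/k,y')$, and pass to the limit using (20).

For (ii), let $z_k^\star$ be the saddle point for $f_k$. Apply (4) for $f_k$ to $(x+q/k,y)$ and $z_k^\star$. Since $\mathcal K(z)<\gamma^2$, these two points are at distance less than $1$ for large $k$. A subsequence of $(z_k^\star)$ therefore converges to some $z^\star$, and $Ax^\star=b$.

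For any $v$ and any $q''\in\partial f(v)$, the monotonicity of $\nabla f_k$ and (20) give in the limit
$$\langle-A^Ty^\star-q'',\ x^\star-v\rangle\ge0 .$$
Since $\partial f$ is maximal monotone, $-A^Ty^\star\in\partial f(x^\star)$. Thus $z^\star\in\mathcal Z^\star$, and Theorem 1 is proved. ∎
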